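# A Short Proof of the Metric Property and Convergence Rate of the Hyperbolic Space-Filling Curve Projection Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The space-filling curve projection Wasserstein (SFW) distance of Li, Meng, Xu, and Zhu compares distributions in hyperbolic space by sorting them along a curve. Its two main guarantees are that it is a metric dominating the Wasserstein distance, and that its empirical version converges almost surely with bias $O(n^{-1/(2\max\{p,\kappa d'\})})$. We give a short, self-contained proof of both at full strength. The metric property follows from inverse transform sampling of the time at which the curve first visits a point. Almost sure convergence and the rate follow together from one fourth-moment computation. The construction of the curve is never used, and no limit theorem or optimal transport theorem is invoked. The proof yields explicit constants and bounds the absolute error as well as the bias.**

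***Index Terms*—Convergence rate, hyperbolic space, quantile coupling, space-filling curve, Wasserstein distance.**

## I. Introduction

Hierarchical data are often represented in hyperbolic space [1], and learning from such representations requires a way to compare distributions there. The Wasserstein distance is a natural choice but is costly to compute. Cheaper substitutes reduce the problem to sorting, either after projecting onto geodesics [2] or along a Hilbert curve [3], [4].

Li, Meng, Xu, and Zhu [5] brought the second approach to hyperbolic space through the SFW distance. They showed that it is a metric bounding the Wasserstein distance from above [5, Th. 1], and they established consistency and a convergence rate for its empirical version [5, Th. 3]. The closest earlier results are the Euclidean counterparts in [4]. For empirical measures of equal size, the metric property goes back to [3]. A recent analysis of a related distance based on median splits obtains a rate when the density is bounded above and below [6].

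In this study, we derive both theorems of [5] from the following observation. The distribution function along the curve is the ordinary distribution function of one real random variable, the first visiting time of a random point. This immediately identifies the law of the quantile function. It also bounds the sampling error by the area between two graphs, which is controlled by a binomial moment.

The ingredients are known. Ranking points by their first visiting time is the convention of [4], and a Borel right inverse of the Hilbert curve appears in [7]. Tchitchek and Tierny [8] record identity (5) below for the Sierpiński–Knopp curve. They also use Hölder continuity to bound a quadratic matching cost for persistence diagrams by a linear cost on the interval. The strategy of transferring a one-dimensional sampling error through the curve belongs to [4], [5]. The area formula is classical [9], and the use of fourth moments is Cantelli's argument for the strong law [10, Sec. 6]. Our contribution is to arrange these ingredients into a complete proof that needs nothing else.

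Section III states the results, and Appendixes A–C contain the entire proof. Section IV gives two complements on which that proof does not depend.

## II. Background

### A. Hyperbolic Spaces

We write $\mathbb H^d\subset\mathbb R^{d'}$ for either of two models, and $d_{\mathbb H}$ for its geodesic distance.

*1) Lorentz Model:* Here $d'=d+1$. With $\langle x,y\rangle_{\mathbb L}=-x_1y_1+\sum_{i\ge2}x_iy_i$, the space is $\mathbb L^d=\{x:\langle x,x\rangle_{\mathbb L}=-1,\ x_1>0\}$, and $\cosh d_{\mathbb H}(x,y)=-\langle x,y\rangle_{\mathbb L}$. Hence
$$2(\cosh d_{\mathbb H}(x,y)-1)=\langle x-y,x-y\rangle_{\mathbb L}\le\|x-y\|_2^2 .$$
In this model we put $\lambda(x)=1$.

*2) Poincaré Ball:* Here $d'=d$ and the space is $\mathbb B^d=\{x:\|x\|_2<1\}$. With $\lambda(x)=2/(1-\|x\|_2^2)$, the distance is given by
$$2(\cosh d_{\mathbb H}(x,y)-1)=\lambda(x)\lambda(y)\|x-y\|_2^2 .$$

Since $z^2\le2(\cosh z-1)$, both models satisfy
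$$d_{\mathbb H}(x,y)\le\max\{\lambda(x),\lambda(y)\}\,\|x-y\|_2 .\tag{1}$$

### B. Wasserstein Distance

Let $\mathcal P_\infty(\mathbb H^d)$ be the set of Borel probability measures $\mu$ whose support $\Omega_\mu$ is bounded for $d_{\mathbb H}$, and hence compact. Fix a real number $p\ge1$. The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E\,d_{\mathbb H}(X,Y)^p)^{1/p}$ over all pairs with $X\sim\mu$ and $Y\sim\nu$.

For Borel maps $f_1,f_2$ on $[0,1)$ whose values lie almost everywhere in a bounded subset of $\mathbb H^d$, put
$$D_p(f_1,f_2)=\Big(\int_0^1d_{\mathbb H}(f_1(t),f_2(t))^p\,\mathrm dt\Big)^{1/p}.$$
By Minkowski's inequality, $D_p$ satisfies the triangle inequality. By Jensen's inequality, $D_p\le D_r$ for $p\le r$.

### C. Space-Filling Curves

Throughout, $C:[0,1]\to[0,1]^{d'}$ is a continuous surjection. As in [5], it has *locality-preserving coefficient* $\kappa$ if
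$$\|C(s)-C(s')\|_2\le2\sqrt{d'+3}\,|s-s'|^{1/(\kappa d')}\qquad(s,s'\in[0,1]).\tag{2}$$
For example, $\kappa=1$ for the Hilbert curve and $\kappa=\log_23$ for the Morton (Lebesgue) curve [5], [11]. Inequality (2) is the hypothesis of the convergence theorem. It is not needed for the metric property.

## III. Main Results

### A. Quantile Function via First Visiting Times

We begin with the construction of [5].

*Definition 1:* For $\mu\in\mathcal P_\infty(\mathbb H^d)$, let $\widetilde\Omega_\mu=\prod_j[a_j,b_j]$ be the smallest box containing $\Omega_\mu$. Let $C_\mu:[0,1]\to\widetilde\Omega_\mu$ have coordinates $a_j+(b_j-a_j)C_j(s)$. Given a dense set $\mathcal K\subset[0,1]$, set $g_\mu(1)=1$ and
$$g_\mu(s)=\inf_{s'\in\mathcal K,\ s'\ge s}\mu\big(C_\mu([0,s'])\cap\mathbb H^d\big)\qquad(0\le s<1).\tag{3}$$
The *quantile function* $Q_\mu$ is defined for $t\in[0,1)$ by
$$Q_\mu(t)=C_\mu(q_\mu(t)),\qquad q_\mu(t)=\inf\{s\in[0,1]:g_\mu(s)>t\}.\tag{4}$$

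The *first visiting time* of a point $x\in\widetilde\Omega_\mu$ is $h_\mu(x)=\min\{s:C_\mu(s)=x\}$. The minimum exists because $C_\mu$ is continuous and onto. By definition,
$$C_\mu(h_\mu(x))=x,\qquad\{x:h_\mu(x)\le s\}=C_\mu([0,s]).\tag{5}$$

*Lemma 1:* The map $h_\mu$ is Borel, and $g_\mu$ is the distribution function of $h_\mu(X)$ for $X\sim\mu$. If $U$ is uniform on $[0,1)$, then $Q_\mu(U)\sim\mu$.

*Remark 1:* The curve $C_\mu$ may leave $\mathbb H^d$ in either model. Lemma 1 shows that $Q_\mu(t)$ nevertheless lies in $\Omega_\mu$ for almost every $t$. Hyperbolic distances are therefore needed only between points of the supports.

### B. Metric Property

*Definition 2 ([5]):* The hyperbolic SFW distance is $\mathcal{SFW}_{p,C}(\mu,\nu)=D_p(Q_\mu,Q_\nu)$.

*Theorem 1:* $\mathcal{SFW}_{p,C}$ is a well-defined, finite metric on $\mathcal P_\infty(\mathbb H^d)$, and $W_p\le\mathcal{SFW}_{p,C}$.

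This is [5, Th. 1], here for every real $p\ge1$ and every continuous surjection $C$.

### C. Statistical Property

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$, and let $y_1,\dots,y_n$ be i.i.d. with law $\nu$. Sort them along $C_\mu$ and $C_\nu$, respectively, that is, by increasing $h_\mu$ and $h_\nu$. By (5), ties occur only between equal points. Denote the sorted samples by $x_{(i)}$ and $y_{(i)}$, and put
$$\widehat S_n=\Big(\frac1n\sum_{i=1}^nd_{\mathbb H}(x_{(i)},y_{(i)})^p\Big)^{1/p}.$$
Let $\ell_\mu$ be the length of the longest side of $\widetilde\Omega_\mu$, and set
$$r=\max\{p,\kappa d'\},\qquad L_\mu=2\sqrt{d'+3}\;\ell_\mu\max_{x\in\Omega_\mu}\lambda(x)<\infty .$$

*Theorem 2:* Suppose that $C$ satisfies (2) and $\mu,\nu\in\mathcal P_\infty(\mathbb H^d)$. For every $n\ge1$,
$$\mathbb E\,\big|\widehat S_n-\mathcal{SFW}_{p,C}(\mu,\nu)\big|^{4r}\le\frac{(L_\mu+L_\nu)^{4r}}{n^2}.\tag{6}$$
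Consequently, $\widehat S_n\to\mathcal{SFW}_{p,C}(\mu,\nu)$ almost surely, and
$$\big|\mathbb E\widehat S_n-\mathcal{SFW}_{p,C}(\mu,\nu)\big|\le\mathbb E\big|\widehat S_n-\mathcal{SFW}_{p,C}(\mu,\nu)\big|\le(L_\mu+L_\nu)\,n^{-\frac1{2\max\{p,\kappa d'\}}}.\tag{7}$$

Theorem 2 contains both assertions of [5, Th. 3] in both models. The measures may be atomic or singular, and the two samples need not be independent of each other.

### D. Comparison With Existing Arguments

The proof is economical in three respects.

First, it uses nothing about how the curve is built. The framework of [4], [5] introduces the dense set $\mathcal K$ to secure measurability, justifies it from the literature on particular curves, and works with curves that are invertible almost everywhere. Here, compactness of $C_\mu([0,s])$ replaces all of this. There are no cells, approximating curves, or discretized measures, and points visited several times need no separate treatment.

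Second, all values of $p$ are handled at once. Passing to the exponent $r$ makes the cost on the interval linear, so Fubini's theorem evaluates it exactly. No rate for empirical Wasserstein distances is imported.

Third, consistency needs no argument of its own. The inequality (6) that gives the rate is also summable in $n$. Neither the Glivenko–Cantelli theorem nor a convergence lemma for generalized inverses is required.

This comparison rests on the main texts of [4], [5]. Their full supplementary proofs were not available to us, so we do not claim that each individual shortcut is absent from them.

## IV. Complements

### A. Total Variation

The main inequality of the proof also gives a quantitative form of [5, Th. 2]. Write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

*Corollary 1:* If $C$ satisfies (2) and $\widetilde\Omega_\mu=\widetilde\Omega_\nu$, then
$$\mathcal{SFW}_{p,C}(\mu,\nu)\le\max\{L_\mu,L_\nu\}\,\mathrm{TV}(\mu,\nu)^{1/r}.$$

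For measures with a common box, convergence in total variation thus implies SFW convergence in the Lorentz model. It does so in the Poincaré ball provided the supports stay in one $d_{\mathbb H}$-bounded set.

*Remark 2:* The last proviso is not stated in [5, Th. 2], but it cannot simply be dropped. Let $\mu$ be uniform on the points $(\pm0.9,0),(0,\pm0.9)\in\mathbb B^2$, which are at distance $\log19<3$ from the origin. Let $z_n$ lie on the diagonal at distance $n^2+3$ from the origin, and put $\mu_n=(1-1/n)\mu+\delta_{z_n}/n$. Since $1/\sqrt2<0.9$, all these measures have the box $[-0.9,0.9]^2$, and $\mathrm{TV}(\mu_n,\mu)=1/n$. However, mass $1/n$ must travel a distance of at least $n^2$, so $\mathcal{SFW}_{p,C}(\mu_n,\mu)\ge W_p(\mu_n,\mu)\ge n$.

### B. Sharpness of the Rate

*Proposition 1:* For either model, every $C$, and every $p\ge1$, there exist $\mu\in\mathcal P_\infty(\mathbb H^d)$ and $c>0$ such that two independent samples from $\nu=\mu$ satisfy $\mathbb E\widehat S_n\ge c\,n^{-1/(2\max\{p,d\})}$ for all large $n$.

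Since $\mathcal{SFW}_{p,C}(\mu,\mu)=0$, the exponent in (7) is optimal whenever $r=\max\{p,d\}$. This covers every $p$ for the Hilbert curve in the Poincaré ball.

## V. Conclusion

The metric property of the SFW distance reduces to inverse transform sampling, and its convergence theorem reduces to the fourth moment of a binomial variable.

Some limitations remain. As in [5, Th. 3], the samples are sorted along the exact curves of the population boxes, so boxes estimated from the data are not covered. We also do not determine the optimal exponent when $\kappa d'>\max\{p,d\}$.

## Appendix A: Proof of Lemma 1

Drop the subscript $\mu$ from $g$, $h$, and $q$. By (5), the sets $\{h\le s\}$ are compact, so $h$ is Borel. Also by (5), the distribution function of $h(X)$ is
$$s\mapsto\mu\big(C_\mu([0,s])\cap\mathbb H^d\big).$$
A distribution function is nondecreasing and right-continuous, so the infimum over the dense set in (3) leaves it unchanged. It therefore equals $g$.

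The same two properties and (4) give
$$t<g(s)\ \Longrightarrow\ q(t)\le s\ \Longrightarrow\ t\le g(s).\tag{8}$$
The map $q$ is monotone, hence Borel, and (8) shows that $\mathbb P(q(U)\le s)=g(s)$. Thus $q(U)$ has the law of $h(X)$. Applying $C_\mu$, we find that $Q_\mu(U)$ has the law of $C_\mu(h(X))=X$. ∎

## Appendix B: Proof of Theorem 1

By Lemma 1, $(Q_\mu(U),Q_\nu(U))$ is a coupling of $\mu$ and $\nu$. Hence $D_p(Q_\mu,Q_\nu)$ is well defined and at least $W_p(\mu,\nu)$. It is finite because the supports are bounded.

The map $Q_\mu$ does not depend on the measure with which $\mu$ is compared. Symmetry, vanishing at $\mu=\nu$, and the triangle inequality are therefore inherited from $D_p$. If $D_p(Q_\mu,Q_\nu)=0$, then $Q_\mu(U)=Q_\nu(U)$ almost surely, and so $\mu=\nu$. ∎

## Appendix C: Proof of Theorem 2

*1) Reduction to One Sample:* Keep the notation $g,h,q$ of Appendix A. For $s\in[0,1]$ and $(i-1)/n\le t<i/n$, put
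$$\hat g(s)=\frac1n\sum_{j=1}^n\mathbf 1\{h(x_j)\le s\},\qquad\hat q(t)=h(x_{(i)}),\qquad\widehat Q_\mu(t)=C_\mu(\hat q(t))=x_{(i)}.$$
Define $\widehat Q_\nu$ in the same way. Then $\widehat S_n=D_p(\widehat Q_\mu,\widehat Q_\nu)$, and the triangle inequality gives
$$\big|\widehat S_n-\mathcal{SFW}_{p,C}(\mu,\nu)\big|\le D_p(\widehat Q_\mu,Q_\mu)+D_p(\widehat Q_\nu,Q_\nu).\tag{9}$$

*2) Bounding the Error by an Area:* Almost surely, all the $x_j$ lie in $\Omega_\mu$. By Lemma 1, so does $Q_\mu(t)$ for almost every $t$. For such $t$, (1) and (2) give
$$d_{\mathbb H}(\widehat Q_\mu(t),Q_\mu(t))\le L_\mu|\hat q(t)-q(t)|^{1/(\kappa d')}\le L_\mu|\hat q(t)-q(t)|^{1/r},$$
because $|\hat q(t)-q(t)|\le1$. Since $D_p\le D_r$, we obtain
$$\begin{aligned}D_p(\widehat Q_\mu,Q_\mu)^r&\le L_\mu^r\int_0^1|\hat q(t)-q(t)|\,\mathrm dt\\&=L_\mu^r\int_0^1\!\!\int_0^1\big|\mathbf 1\{\hat q(t)\le s\}-\mathbf 1\{q(t)\le s\}\big|\,\mathrm ds\,\mathrm dt\\&=L_\mu^r\int_0^1|\hat g(s)-g(s)|\,\mathrm ds.\end{aligned}\tag{10}$$
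For the last equality, integrate in $t$ first. The set $\{t:\hat q(t)\le s\}$ is $[0,\hat g(s))$ by construction. By (8), the set $\{t:q(t)\le s\}$ is $[0,g(s))$, up to its right endpoint.

*3) The Fourth Moment:* Fix $s$. By Lemma 1, the i.i.d. variables $\xi_j=\mathbf 1\{h(x_j)\le s\}-g(s)$ are centered, and $\mathbb E\xi_j^4\le\mathbb E\xi_j^2\le1/4$. Expanding the fourth power gives
$$\mathbb E(\hat g(s)-g(s))^4=\frac{n\,\mathbb E\xi_1^4+3n(n-1)(\mathbb E\xi_1^2)^2}{n^4}\le\frac1{n^2}.$$
Raise (10) to the fourth power and apply Jensen's inequality to get
$$\mathbb E\,D_p(\widehat Q_\mu,Q_\mu)^{4r}\le L_\mu^{4r}\int_0^1\mathbb E(\hat g(s)-g(s))^4\,\mathrm ds\le\frac{L_\mu^{4r}}{n^2}.$$
The same bound holds for $\nu$. Now (9) and Minkowski's inequality in $L^{4r}$ prove (6).

Jensen's inequality turns (6) into (7). Finally, by (6), the series $\sum_n|\widehat S_n-\mathcal{SFW}_{p,C}(\mu,\nu)|^{4r}$ has finite expectation. It is thus finite almost surely, and its terms tend to zero. ∎

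## Appendix D: Proofs for Section IV

*Proof of Corollary 1:* Here $C_\mu=C_\nu$. Repeat the derivation of (10) with $(g_\nu,q_\nu,Q_\nu)$ in place of $(\hat g,\hat q,\widehat Q_\mu)$, using (8) for both measures. By (1), the constant becomes $\max\{L_\mu,L_\nu\}$. The numbers $g_\mu(s)$ and $g_\nu(s)$ are the masses of the same set under $\mu$ and $\nu$, so they differ by at most $\mathrm{TV}(\mu,\nu)$. ∎

*Proof of Proposition 1:* Suppose first that $p\ge d$. Take $\mu=(\delta_a+\delta_b)/2$ with $a\ne b$, and let $N,N'$ count the occurrences of $a$ in the two samples. Then
$$\widehat S_n=d_{\mathbb H}(a,b)\,(|N-N'|/n)^{1/p}.$$
By the central limit theorem, $\mathbb P(|N-N'|\ge\sqrt n)$ has a positive limit. Hence $\mathbb E\widehat S_n\ge c\,n^{-1/(2p)}$ for large $n$.

Suppose now that $p<d$. Let $\mu$ be normalized hyperbolic volume on a geodesic ball of radius $1$. For some constant $c_1$, every ball of radius $\varepsilon\le1$ has $\mu$-measure at most $c_1\varepsilon^d$.

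Since $h_\mu$ is injective and $\mu$ has no atoms, there are almost surely no ties. The density of $y_{(i)}$ with respect to $\mu$ at a point $y$ is therefore
$$n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i},\qquad u=g_\mu(h_\mu(y)).$$
This expression is largest at $u=(i-1)/(n-1)$. By Stirling's formula, it is at most $c_2\sqrt n$ for $n/4\le i\le3n/4$, with an absolute constant $c_2$.

Put $\varepsilon=(2c_1c_2\sqrt n)^{-1/d}$, which is at most $1$ for large $n$. Conditioning on $x_{(i)}$, which is independent of $y_{(i)}$, gives
$$\mathbb P\big(d_{\mathbb H}(x_{(i)},y_{(i)})\le\varepsilon\big)\le c_1c_2\sqrt n\,\varepsilon^d=\tfrac12$$
for each such $i$. For large $n$ there are at least $n/3$ such indices, and so
$$\mathbb E\widehat S_n\ge\frac1n\sum_{i=1}^n\mathbb E\,d_{\mathbb H}(x_{(i)},y_{(i)})\ge\frac\varepsilon6=c\,n^{-1/(2d)}.\qquad∎$$
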